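# A short proof of the mistake bounds for margin-based and feature-based label queries

Claude

*Autonomous unpublished manuscript*

**Abstract** An online active classifier predicts the label of every instance, but learns only from the labels it requests. Zhai et al. (2022) gave expected mistake bounds for four such classifiers, which combine a randomized query rule with adaptive dual averaging or mirror descent, on binary or multiclass tasks. In this paper, we derive all four bounds from one self-contained argument, under the original assumptions: the examples are fixed in advance, and the query parameter satisfies $b\ge 2$. The updates are handled by the convexity of the square, and the queries by one scalar inequality. The argument applies to every fixed comparator, and improves the coefficient of the negative term from $1/b$ to $(b-1)/b$. The mirror descent bounds involve a random radius, which we keep inside the expectation or bound over all runs. An example shows that its value on a single run cannot be used instead.

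**Keywords** Online active learning · Mistake bounds · Adaptive subgradient methods · Multiclass classification

## 1 Introduction

In online classification, a learner receives instances one at a time, predicts their labels, and revises its model from feedback. When labels are costly, the learner may also decide which ones to request. This *active* protocol raises a specific difficulty for the analysis: mistakes are counted on all rounds, whereas the model makes progress only on the queried ones.

Cesa-Bianchi et al. (2006) overcame this difficulty for Perceptron-like algorithms by querying an instance of absolute margin $p$ with probability $b/(b+p)$. Against a suitably rescaled comparator, a queried mistake yields progress proportional to $b+p$, which cancels the query probability in expectation. Lu et al. (2016) applied this idea to Passive-Aggressive updates, which also learn from correct predictions of small margin. Hao et al. (2018) added a variance correction to the query rule. Zhai et al. (2022) then combined a feature-based correction with the diagonal adaptive methods of Duchi et al. (2011). Their main result (Theorem 1) bounds the expected mistakes of two binary classifiers, D-ADA and D-AMD. Their Theorem 2 treats the multiclass versions, MD-ADA and MD-AMD.

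The standard route to such bounds has several layers. It starts from two regret theorems, obtained by conjugate duality for dual averaging and by Bregman divergences for mirror descent (Duchi et al., 2011). For each update, it then sorts the rounds by the type of error and by the sign of the corrected margin. Finally, the analysis is carried over to multiclass predictors. General frameworks organize the first layer (Orabona et al., 2015; McMahan, 2017), but they also rely on convex duality.

In this study, we show that much less is needed. We make three contributions.

1. We write both updates as one recursion, and analyze it with a single use of the convexity of the square. No conjugate function, Bregman divergence or external regret theorem is used.
2. We reduce the query analysis to one scalar inequality, shared by all four algorithms. It isolates the only use of $b\ge2$, and multiplies the negative term of the bounds by $b-1$.
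3. We obtain the multiclass bounds from the same two lemmas by a substitution.

Several ingredients are borrowed. The rescaled comparator and the cancellation of the query probability are due to Cesa-Bianchi et al. (2006), and the separate count of small-margin rounds follows Lu et al. (2016). The inequality in Lemma 1 is known from Duchi et al. (2011). Our proof of it is a coordinatewise, quadratic form of the stabilization argument of Fang et al. (2022), with the two choices of center discussed by McMahan (2017). Our contribution is the reduction of the whole analysis to two short lemmas. The main text of Zhai et al. (2022) states the bounds without proofs, and we have not seen the authors' own derivation. Our comparison is therefore with the route described above.

Section 2 fixes the notation. Section 3 states and proves the binary bounds, Sect. 4 treats the multiclass case, and Sect. 5 concludes.

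## 2 Notation

We write $[T]=\{1,\dots,T\}$ and $q^+=\max\{q,0\}$. The indicator of an event $E$ is $\mathbb 1[E]$. Sums over $t$ range over $[T]$, subject to any condition shown. For a diagonal matrix $\boldsymbol A$ with nonnegative entries, let $\|\boldsymbol v\|_{\boldsymbol A}^2=\boldsymbol v^\top\boldsymbol A\boldsymbol v$. Note that

$$\|\boldsymbol v\|_{\boldsymbol A}^2\le\|\boldsymbol v\|_\infty^2\operatorname{tr}(\boldsymbol A).\tag{1}$$

## 3 Mistake bounds for binary classification

### 3.1 Problem definition

An arbitrary sequence of examples $(\boldsymbol x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$, $t\in[T]$, is fixed in advance. At round $t$, the learner predicts $\hat y_t=\operatorname{sgn}(\boldsymbol w_t^\top\boldsymbol x_t)$. It sets $Z_t=1$ if it requests $y_t$, and $Z_t=0$ otherwise. The signed instance, the margin and the hinge loss are

$$\boldsymbol z_t=y_t\boldsymbol x_t,\qquad m_t=\boldsymbol z_t^\top\boldsymbol w_t,\qquad f_t(\boldsymbol w)=(1-\boldsymbol z_t^\top\boldsymbol w)^+.$$

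Let $M_t$ indicate a mistake, and let $L_t=\mathbb 1[m_t<1]-M_t$ indicate a correct prediction of small margin. Zhai et al. (2022) write $M_t$ both as $\mathbb 1[\hat y_t\ne y_t]$ and as $\mathbb 1[m_t<0]$, which can differ when $m_t=0$. Either definition may be used below. We only need that $m_t\le0$ when $M_t=1$, and that $m_t\ge0$ when $M_t=0$.

### 3.2 The algorithms D-ADA and D-AMD

Both algorithms have parameters $\delta,\eta,b>0$, and start from $\boldsymbol w_1=\boldsymbol 0$ and $\boldsymbol H_0=\delta\boldsymbol I$. At round $t$, given a weight $a_t\in[0,1]$ determined by $\boldsymbol x_t$ and the past, they compute

$$q_t=|\boldsymbol w_t^\top\boldsymbol x_t|-\frac\eta2a_t\|\boldsymbol x_t\|^2_{\boldsymbol H_{t-1}^{-1}}$$

and draw $Z_t=1$ with probability $b/(b+q_t^+)$. In particular, $Z_t=1$ whenever $q_t\le0$. They take $\boldsymbol g_t\in\partial f_t(\boldsymbol w_t)$ if $Z_t=1$, and $\boldsymbol g_t=\boldsymbol 0$ otherwise. The matrix $\boldsymbol H_t$ is diagonal, with $i$th entry $\delta+(\sum_{k\le t}g_{k,i}^2)^{1/2}$. The two algorithms differ in their update.

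*Dual averaging (D-ADA):* $\ \boldsymbol w_{t+1}=-\eta\boldsymbol H_t^{-1}\sum_{k\le t}\boldsymbol g_k$.

*Mirror descent (D-AMD):* $\ \boldsymbol w_{t+1}=\boldsymbol w_t-\eta\boldsymbol H_t^{-1}\boldsymbol g_t$.

Ties and subgradients are resolved by arbitrary fixed rules. A run is thus determined by $(Z_1,\dots,Z_T)$, and all expectations are finite sums.

### 3.3 A common form for both algorithms

Put $\boldsymbol K_t=\boldsymbol H_{t-1}$ for dual averaging, and $\boldsymbol K_t=\boldsymbol H_t$ for mirror descent. Then both updates read

$$\boldsymbol H_t\boldsymbol w_{t+1}=\boldsymbol K_t\boldsymbol w_t-\eta\boldsymbol g_t,\qquad\text{where }\ \boldsymbol H_{t-1}\preceq\boldsymbol K_t\preceq\boldsymbol H_t.\tag{2}$$

About $f_t$, $\boldsymbol g_t$ and $q_t$, we use only three properties, all immediate from the definitions.

- **(P1)** $f_t(\boldsymbol w)\ge(1-\boldsymbol z_t^\top\boldsymbol w)^+$ for all $\boldsymbol w$.
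- **(P2)** $\boldsymbol g_t=-\lambda_t\boldsymbol z_t$, where $Z_t\mathbb 1[m_t<1]\le\lambda_t\le Z_t\mathbb 1[m_t\le1]$.
- **(P3)** If $q_t>0$, then $\frac\eta2a_t\|\boldsymbol z_t\|^2_{\boldsymbol H_{t-1}^{-1}}\le|m_t|-q_t$.

### 3.4 Theoretical analysis for D-ADA and D-AMD

**Theorem 1** *Let $b\ge2$ and fix any $\boldsymbol w^*\in\mathbb R^d$. Put $A_1=\|\boldsymbol w^*\|_\infty^2$, $A_2=\max_{t\in[T]}\|\boldsymbol w^*-\boldsymbol w_t\|_\infty^2$, and*

$$B=\begin{cases}b^2A_1&\text{for dual averaging},\\ 2A_2+2(b-1)^2A_1&\text{for mirror descent}.\end{cases}$$

*Then D-ADA and D-AMD satisfy*

$$\begin{aligned}\mathbb E\Big[\sum_tM_t\Big]\le{}&\mathbb E\Big[\sum_tZ_tf_t(\boldsymbol w^*)\Big]+\frac{\mathbb E[B\operatorname{tr}(\boldsymbol H_T)]}{2\eta b}-\frac{b-1}{b}\,\mathbb E\Big[\sum_{t:q_t\le0}L_t\Big]\\&+\frac{\eta}{2b}\mathbb E\Big[\sum_{t:q_t\le0}a_t\|\boldsymbol g_t\|^2_{\boldsymbol K_t^{-1}}\Big]+\frac{\eta}{2b}\mathbb E\Big[\sum_t(1-a_t)\|\boldsymbol g_t\|^2_{\boldsymbol K_t^{-1}}\Big].\end{aligned}\tag{3}$$

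**Remark 1** To recover Theorem 1 of Zhai et al. (2022), let $\boldsymbol w^*$ minimize the cumulative hinge loss, and use $b-1\ge1$ in the negative term. For D-ADA, the second term of (3) equals $\frac{bA_1}{2\eta}\operatorname{tr}(\mathbb E[\boldsymbol H_T])$, as in their statement. For D-AMD, they write

$$\frac{A_2+(b-1)^2A_1}{\eta b}\operatorname{tr}(\mathbb E[\boldsymbol H_T]),$$

which treats $A_2$ as a constant although it depends on the run. With $A_2$ understood as the maximum over all rounds and all runs, this expression is at least the second term of (3), so their bound follows.

**Remark 2** The published bound cannot be read with the value of $A_2$ on an arbitrary single run. To see this, run D-AMD with $d=1$, $b=2$, $\eta=16$, $a_t=0$ and $\delta=\varepsilon^2$. Present $(\varepsilon^3,+1)$, then $(3\varepsilon^2,+1)$, then 20 copies of $(1,-1)$, and let $\varepsilon\to0$. The loss minimizer is $w^*=-1$.

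With probability tending to one, the first two labels are queried and $w_3\to12$. The learner then errs until its next query, whose probability tends to $1/7$ per round. That query moves the predictor to about $-4$ and ends the updates. Hence the expected number of mistakes is, in the limit, at least $7(1-(6/7)^{20})>6.6$.

However, the run with no query after round 1 has positive probability, and on it $A_2\to1$. With this value, the published right-hand side is at most $2+\frac1{16}+4+o(1)$.

### 3.5 Proof of Theorem 1

Put $\boldsymbol u=b\boldsymbol w^*$ and $\gamma_t=\frac\eta2\|\boldsymbol g_t\|^2_{\boldsymbol K_t^{-1}}$. The next two lemmas hold on every run. The first one concerns the updates.

**Lemma 1** $\displaystyle\ \sum_t\boldsymbol g_t^\top(\boldsymbol w_t-\boldsymbol u)\le\frac{B}{2\eta}\operatorname{tr}(\boldsymbol H_T)+\sum_t\gamma_t.$

*Proof* Let $D_t=\|\boldsymbol w_{t+1}-\boldsymbol u\|^2_{\boldsymbol H_t}$. Put $\boldsymbol c_t=\boldsymbol 0$ for dual averaging, and $\boldsymbol c_t=\boldsymbol w_t$ for mirror descent. Then $\|\boldsymbol c_t-\boldsymbol u\|_\infty^2\le B$, in the latter case because $\boldsymbol w_t-\boldsymbol u=(\boldsymbol w_t-\boldsymbol w^*)-(b-1)\boldsymbol w^*$.

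By (2), $\boldsymbol w_{t+1}$ is the coordinatewise weighted average of $\boldsymbol w_t-\eta\boldsymbol K_t^{-1}\boldsymbol g_t$ and $\boldsymbol 0$, with weights $\boldsymbol K_t$ and $\boldsymbol H_t-\boldsymbol K_t$. Since the square is convex,

$$\begin{aligned}D_t&\le\|\boldsymbol w_t-\eta\boldsymbol K_t^{-1}\boldsymbol g_t-\boldsymbol u\|^2_{\boldsymbol K_t}+\|\boldsymbol u\|^2_{\boldsymbol H_t-\boldsymbol K_t}\\&=D_{t-1}+\|\boldsymbol c_t-\boldsymbol u\|^2_{\boldsymbol H_t-\boldsymbol H_{t-1}}-2\eta\,\boldsymbol g_t^\top(\boldsymbol w_t-\boldsymbol u)+2\eta\gamma_t.\end{aligned}$$

By (1), the second term of the last line is at most $B\operatorname{tr}(\boldsymbol H_t-\boldsymbol H_{t-1})$. Likewise, $D_0\le B\operatorname{tr}(\boldsymbol H_0)$, since $\boldsymbol w_1=\boldsymbol c_1$. Sum over $t$ and use $D_T\ge0$. ∎

The second lemma says that each update pays for its mistake, weighted by $b+q_t^+$, and leaves a surplus $\beta_t$.

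**Lemma 2** *Let $\beta_t=a_t\gamma_t$ if $q_t>0$, and $\beta_t=(b-1)L_t$ otherwise. If $b\ge2$, then*

$$(b+q_t^+)Z_tM_t+\beta_t\le\lambda_t(b-m_t).$$

*Proof* If $m_t>1$, or if $Z_t=0$ (which forces $q_t>0$), both sides vanish. So assume $m_t\le1$ and $Z_t=1$. Then $M_t+L_t\le\lambda_t\le1$ by (P2). Moreover, (P2), (P3) and $\boldsymbol K_t\succeq\boldsymbol H_{t-1}$ give $\beta_t\le\lambda_t(|m_t|-q_t)$ whenever $q_t>0$.

- If $M_t=1$, then $\lambda_t=1$ and $L_t=0$, so the left side is at most $b+|m_t|=b-m_t$.
- If $M_t=0$, then $0\le m_t\le1$, so the left side is $\beta_t\le\lambda_t\max\{1,b-1\}=\lambda_t(b-1)\le\lambda_t(b-m_t)$. ∎

*Proof of Theorem 1* By (P1) and (P2),

$$\lambda_t(b-m_t)=\boldsymbol g_t^\top(\boldsymbol w_t-\boldsymbol u)+b\lambda_t(1-\boldsymbol z_t^\top\boldsymbol w^*)\le\boldsymbol g_t^\top(\boldsymbol w_t-\boldsymbol u)+bZ_tf_t(\boldsymbol w^*).$$

Summing Lemma 2 over $t$ and applying Lemma 1, we get

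$$\sum_t(b+q_t^+)Z_tM_t\le b\sum_tZ_tf_t(\boldsymbol w^*)+\frac B{2\eta}\operatorname{tr}(\boldsymbol H_T)+\sum_t(\gamma_t-\beta_t).\tag{4}$$

Both $q_t$ and $M_t$ are determined by $Z_1,\dots,Z_{t-1}$, and given these variables, $Z_t$ has mean $b/(b+q_t^+)$. So the left side of (4) has expectation $b\,\mathbb E[\sum_tM_t]$. By the definition of $\beta_t$,

$$\sum_t(\gamma_t-\beta_t)=\sum_{t:q_t\le0}a_t\gamma_t+\sum_t(1-a_t)\gamma_t-(b-1)\sum_{t:q_t\le0}L_t.$$

Taking expectations in (4) and dividing by $b$ gives (3). ∎

## 4 Extension to multiclass classification

### 4.1 Problem setting

The labels now lie in $[C]$, with $C\ge2$. We regard a classifier as one vector $\boldsymbol w=(\boldsymbol w^{(1)},\dots,\boldsymbol w^{(C)})\in\mathbb R^{Cd}$. At round $t$, class $i$ receives the score $\sigma_t^{(i)}=\boldsymbol x_t^\top\boldsymbol w_t^{(i)}$. The prediction $\hat y_t$ is a class of highest score, and $r_t$ is a class of highest score among those other than $y_t$. The margin and the loss are

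$$m_t=\sigma_t^{(y_t)}-\sigma_t^{(r_t)},\qquad f_t(\boldsymbol w)=\Big(1+\max_{i\ne y_t}\boldsymbol x_t^\top\boldsymbol w^{(i)}-\boldsymbol x_t^\top\boldsymbol w^{(y_t)}\Big)^+.$$

The indicators $M_t$ and $L_t$ are defined as in Sect. 3.1. Following Kesler's construction (Duda and Hart, 1973), let $\boldsymbol z_t\in\mathbb R^{Cd}$ contain $\boldsymbol x_t$ in block $y_t$, $-\boldsymbol x_t$ in block $r_t$, and zeros elsewhere. Then $m_t=\boldsymbol z_t^\top\boldsymbol w_t$, as before.

### 4.2 The algorithms MD-ADA and MD-AMD

These algorithms keep one diagonal matrix $\boldsymbol H_t^{(i)}$ per class. They query with probability $b/(b+q_t^+)$, where $q_t=p_t-\frac\eta2a_tv_t$ and

$$p_t=\sigma_t^{(\hat y_t)}-\max_{i\ne\hat y_t}\sigma_t^{(i)},\qquad v_t=\|\boldsymbol x_t\|^2_{(\boldsymbol H_{t-1}^{(\hat y_t)})^{-1}}+\max_{i\ne\hat y_t}\|\boldsymbol x_t\|^2_{(\boldsymbol H_{t-1}^{(i)})^{-1}}.$$

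They set $\boldsymbol g_t=-Z_t\mathbb 1[m_t<1]\boldsymbol z_t$, and update each block by dual averaging (MD-ADA) or mirror descent (MD-AMD). With $\boldsymbol H_t=\operatorname{diag}(\boldsymbol H_t^{(1)},\dots,\boldsymbol H_t^{(C)})$, the initialization and the updates are exactly those of Sect. 3.2, in dimension $Cd$.

### 4.3 Theoretical analysis for MD-ADA and MD-AMD

**Theorem 2** *Let $b\ge2$ and fix any $\boldsymbol w^*\in\mathbb R^{Cd}$. Then MD-ADA and MD-AMD satisfy (3), with $\boldsymbol K_t$, $A_1$, $A_2$ and $B$ defined as in Sect. 3.*

*Proof* The recursion (2), the sign conditions of Sect. 3.1, (P1) and (P2) hold by definition. For (P3), suppose that $q_t>0$. Then $p_t>0$, so $\hat y_t$ is the only class of highest score. Hence $\{y_t,r_t\}=\{\hat y_t,j\}$ for some $j\ne\hat y_t$. It follows that

$$|m_t|=\sigma_t^{(\hat y_t)}-\sigma_t^{(j)}\ge p_t\qquad\text{and}\qquad\|\boldsymbol z_t\|^2_{\boldsymbol H_{t-1}^{-1}}\le v_t,$$

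as Zhai et al. (2022) also observed. This gives (P3), and Sect. 3.5 applies unchanged. ∎

**Remark 3** Traces and squared weighted norms add over the blocks, while the $\ell_\infty$ norm is a maximum over the blocks. Written blockwise, (3) therefore yields both inequalities of Theorem 2 of Zhai et al. (2022), with $A_2$ understood as in Remark 1.

## 5 Conclusion

For $b\ge2$ and any fixed sequence of examples, the expected mistake bounds of D-ADA, D-AMD and their multiclass versions follow from two elementary facts. Each update is a weighted average of a gradient step and the origin, and each round satisfies the scalar inequality of Lemma 2. The proof also gives a stronger negative term and an inequality, (4), that holds on every run. Like the original results, it does not bound the number of queried labels, which remains a natural subject for further work.
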